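# Which Dynamics of Generalization Are Possible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Chaudhari (2025) describe the generalization gap of gradient flow by a differential equation whose source term, the perturbation factor, measures the variance of the per-sample gradients. We ask which pairs of curves, perturbation factor and gap, can occur at all. For a centered version of their leave-one-out gap, we determine the uniform closure of this set exactly, for every sample size and all bounds $-\rho\le0<\beta$ on the curvature of the loss. Membership is decided by one scalar differential equation. For the expected gap of convex problems, the closure consists of all continuous curves that start at zero and have a non-negative running integral. The same integral bounds the variance of the weights, which is a converse to the usual stability argument. In particular, the gap can change sign, so it need not be a positive semi-definite form in the initial residual. For linear regression we find the lowest test loss compatible with a given training curve. In units of the initial loss, the test loss is at least the square of the training loss, and noise-free problems attain this up to a logarithmic factor that we determine.

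**Keywords:** generalization gap, gradient flow, algorithmic stability, dissipativity, leave-one-out

## 1 Introduction

Draw $n$ samples uniformly from the two points $(x,y)=(1,1)$ and $(2,1)$, and fit the predictor $wx$ by gradient flow on the squared loss, starting at $w=0$. We show in Section 4.1 that, with $s=5t/2$, the expected test loss minus the expected training loss equals

$$\frac{1}{250\,n}\,\big(9e^{-s}-4\big)\big((9s+4)e^{-s}-4\big)+o(1/n).\tag{1}$$

This curve is positive at first, negative around $s=1$, and positive again later. A model with one parameter and a convex loss can thus spend part of training doing better on fresh data than on its own.

Existing techniques do not say which curves of this kind are possible. Stability arguments (Hardt et al., 2016; Lei and Ying, 2020; Nikolakakis et al., 2023) bound the magnitude of the gap at a given time. Yang and Chaudhari (2025) follow the whole curve. They show that a leave-one-out version $\bar\Delta_n$ of the gap satisfies

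$$\frac{d\bar\Delta_n}{dt}=-\bar c_n\bar\Delta_n+\bar\epsilon_n,$$

where the perturbation factor $\bar\epsilon_n$ is a normalized trace of the gradient covariance. The contraction factor $\bar c_n$, however, is a ratio with denominator $\bar\Delta_n$, and every positive differentiable curve solves such an equation for some coefficient. We therefore ask what actually constrains the gap: *which pairs of curves can arise as the perturbation factor and the generalization gap of a learning problem?*

### 1.1 Contributions of this paper

Our main result (Theorem 4) answers this question for a centered version of $\bar\Delta_n$. For convex $\beta$-smooth losses, a pair $(\epsilon,\Delta)$ is a uniform limit of pairs produced by datasets of size $n$ if and only if

$$\tfrac12\dot V=\min\{\sqrt{\epsilon V},\,\Delta\},\qquad V(0)=0,$$

has a non-negative solution with

$$-\sqrt{\epsilon V}\le\Delta\le\sqrt{\epsilon V}+\frac{\beta}{2(n-1)}V.$$

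The theorem also covers non-convex losses. Necessity is a short calculation. The substance is sufficiency, which shows that these curves obey no further law that is preserved under uniform limits. Earlier upper and lower bounds match up to constants, in the worst case and at one time. Our description is exact for every perturbation curve and holds at all times jointly.

For the true expected gap of convex problems (Theorem 7), twice its running integral dominates the variance of the weights. Conversely, every continuous curve that starts at zero and has a non-negative running integral is a limit of gap curves of quadratic losses on a two-point domain.

Finally, we find how negative the gap can be in linear regression (Theorem 12). If the training loss is a fraction $x$ of the initial loss, the test loss is at least a fraction $x^2$. As $x\to0$, the sharp lower bound is $(e^2+o(1))\,x^2\log^2x$.

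## 2 Preliminaries

Fix a horizon $T>0$, a sample size $n\ge2$, and constants $\rho\ge0$ and $\beta>0$. Let $\mathcal F(\rho,\beta)$ be the class of differentiable functions $h$, on Euclidean spaces of any finite dimension, such that

$$-\tfrac\rho2\|w'-w\|^2\le h(w')-h(w)-\nabla h(w)\cdot(w'-w)\le\tfrac\beta2\|w'-w\|^2$$

for all $w,w'$. Their gradients are Lipschitz, and $\rho=0$ is the convex case. We assume that $\ell(\cdot,z)\in\mathcal F(\rho,\beta)$ for every sample $z$, and we put

$$\kappa_-=\frac{\rho}{n-1},\qquad\kappa_+=\frac{\beta}{n-1}.$$

For a dataset $z_1,\dots,z_n$, write $\ell_i=\ell(\cdot,z_i)$. Let $L$ be the average of all the $\ell_j$, and $L^{-i}$ the average over $j\ne i$. The gradient flows of $L$ and $L^{-i}$ from the origin are $w(t)$ and $w^{-i}(t)$. Set $\delta w_i=w^{-i}-w$, $g_i=\nabla\ell_i(w)$ and $\bar g=\nabla L(w)$.

The **averaged loss difference** and the **perturbation factor** of Yang and Chaudhari (2025) are

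$$\bar\Delta_n=\frac1n\sum_i\big[\ell_i(w^{-i})-\ell_i(w)\big],\qquad\bar\epsilon_n=\frac1{n(n-1)}\sum_i\|g_i-\bar g\|^2.$$

We also use the **centered loss difference** and the **jackknife variance** of the weights,

$$\Delta_n^\circ=\bar\Delta_n-\bar g\cdot\frac1n\sum_i\delta w_i,\qquad V_n=\frac{n-1}n\sum_i\|\delta w_i\|^2.$$

For i.i.d. samples we assume that $\ell(0,z)$ and $\|\nabla\ell(0,z)\|^2$ are integrable. This justifies the differentiations under the expectation below. The population loss is $R(w)=\mathbb E_z\ell(w,z)$, and the **expected generalization gap** is

$$\Gamma_n(t)=\mathbb E\big[R(w(t))-L(w(t))\big].$$

Closures of sets of curves are taken in the uniform norm on $[0,T]$.

## 3 Results

The proofs for this section are in Appendix S.1.

### 3.1 A balance law for the loss difference

The perturbation factor and the gap are linked through the jackknife variance.

**Lemma 1.** *For every dataset there is a continuous function $p_n(t)$ such that*

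$$\tfrac12\dot V_n\le\rho V_n+p_n,\qquad p_n^2\le\bar\epsilon_nV_n,\qquad-\tfrac{\kappa_-}2V_n\le\Delta_n^\circ-p_n\le\tfrac{\kappa_+}2V_n.$$

One may think of $V_n/2$ as a stored energy and of $p_n$ as the power supplied to it. Stability proofs bound this power by the size of the gradients. The third inequality says that the power also equals the gap, up to a curvature term. The proof uses the curvature bounds only on the segments from $w$ to $w^{-i}$, so it applies to smooth deep networks with local values of $\rho$ and $\beta$.

**Remark 2 (The centering).** By Cauchy–Schwarz, $|\bar\Delta_n-\Delta_n^\circ|\le\|\bar g\|\sqrt{V_n/(n-1)}$. The centering is a linearization of the bias correction for cross-validation due to Burman (1989). Indeed, $\frac1n\sum_i[\ell_i(w^{-i})-L(w^{-i})]$ has expectation $\frac{n-1}n\Gamma_{n-1}$. It differs from $\Delta_n^\circ$ by at most $\operatorname{Lip}(\nabla L)\,V_n/(2(n-1))$.

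### 3.2 The balance law is the only law

Eliminating $p_n$ and making the energy as large as possible leads to the following condition.

**Definition 3.** A pair $(\epsilon,\Delta)$ of continuous functions on $[0,T]$, with $\epsilon\ge0$, is **admissible** if some $C^1$ function $V\ge0$ with $V(0)=0$ satisfies

$$\tfrac12\dot V=\rho V+\min\big\{\sqrt{\epsilon V},\ \Delta+\tfrac{\kappa_-}2V\big\},\tag{2}$$

$$-\sqrt{\epsilon V}-\tfrac{\kappa_-}2V\le\Delta\le\sqrt{\epsilon V}+\tfrac{\kappa_+}2V.\tag{3}$$

Increasing $V$ only weakens (3). It is therefore enough to test the maximal solution of (2), which is determined by the two curves.

**Theorem 4.** *Fix $n\ge2$, $\rho\ge0$, $\beta>0$ and $T$. The closure of the set of pairs $(\bar\epsilon_n,\Delta_n^\circ)$, over all datasets of $n$ losses in $\mathcal F(\rho,\beta)$, is the set of admissible pairs.*

*Moreover, an admissible pair $(\epsilon,\Delta)$ is the limit of problems in dimension $3n-2$ along which*

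$$\limsup\ \|\bar\Delta_n-\Delta_n^\circ\|_\infty\le C/n,$$

*where $C$ depends only on $\rho$, $T$ and $\|\epsilon\|_\infty$.*

In the construction, the $n$ leave-one-out trajectories form an expanding and contracting regular simplex around the full trajectory. A fast rotation absorbs the part of the perturbation that should produce no gap. A penalty felt only by the held-out sample supplies the curvature term. One further weight acts as a clock.

The upper edge of the admissible set gives the best bound that can be computed from the gradient covariance along the trajectory.

**Corollary 5.** *Let $J(t)=\int_0^te^{\rho(t-s)}\sqrt{\epsilon(s)}\,ds$. Every admissible pair, and in particular $(\bar\epsilon_n,\Delta_n^\circ)$, satisfies*

$$\Delta(t)\le\sqrt{\epsilon(t)}\,J(t)+\tfrac{\kappa_+}2J(t)^2.\tag{4}$$

*For every continuous $\epsilon\ge0$, the pair with equality in (4) at all times is admissible.*

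**Remark 6 (Comparison with the accumulated perturbation).** Yang and Chaudhari (2025) note that $\bar c_n\ge0$ would bound the gap by $\int_0^t\bar\epsilon_n$, the quantity that appears in information-theoretic bounds (Neu et al., 2021). If $\rho=0$ and $\epsilon$ is non-increasing, then (4) gives $\Delta(t)\le(1+\kappa_+t/2)\int_0^t\epsilon$ with no assumption on contraction. Without monotonicity, no multiple of $\int_0^t\epsilon$ is a bound, even for convex losses. A tall and narrow spike of $\epsilon$ at time $t$ barely changes the integral, but it makes the right side of (4) arbitrarily large.

### 3.3 The expected generalization gap of convex problems

Let the samples be i.i.d. Let $w'$ be the trajectory obtained by replacing $z_1$ with an independent copy.

**Theorem 7.** *Let $\rho=0$, fix $n\ge2$ and $\beta>0$, and write $A(t)=\int_0^t\Gamma_n(s)\,ds$.*

*(i) For every distribution and every $t$,*

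$$\mathbb E\|w(t)-\mathbb Ew(t)\|^2\le\frac n2\,\mathbb E\|w(t)-w'(t)\|^2\le2A(t).$$

*(ii) For every distribution, $|\Gamma_n|\le\sqrt{2A\,\mathbb E\bar\epsilon_n}+2\beta A/n$.*

*(iii) Let $\epsilon\ge0$ and $\Delta$ be continuous, and suppose that for all $t\le T$,*

$$\int_0^t\Delta\ge0\qquad\text{and}\qquad\Delta(t)^2\le2\,\epsilon(t)\int_0^t\Delta.\tag{5}$$

*Then $(\epsilon,\Delta)$ is a uniform limit of pairs $(\mathbb E\bar\epsilon_n,\Gamma_n)$ given by quadratic losses in $\mathcal F(0,\beta)$ and the uniform distribution on two points.*

*(iv) The closure of the set of all curves $\Gamma_n$ is*

$$\Big\{\Delta\in C[0,T]:\ \Delta(0)=0,\ \int_0^t\Delta\ge0\text{ for all }t\le T\Big\}.$$

By (i)–(iii), the pairs that can be approximated for every $\beta>0$ are exactly those satisfying (5). This condition places no limit on how fast the gap moves. With $\epsilon\equiv1$, the gap may follow $\Delta(t)=t$ until time 1, then fall to $-0.9$ and return to $0.9$ in an arbitrarily short time. It may also change sign any number of times.

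**Remark 8 (A converse to stability).** The expected gap equals the average replace-one change in the *loss* (Shalev-Shwartz et al., 2010). Part (i) controls the change in the *weights*, with no strong convexity and no dependence on $\beta$ or the dimension. A convex gradient flow whose gap has stayed small must therefore have stable weights, even along directions in which the loss is flat. Both inequalities in (i) are equalities for $\ell(w,z)=z\cdot w$.

### 3.4 Extension to gradient descent

The balance law survives discretization, with a correction proportional to the step size.

**Lemma 9.** *Let $\rho=0$, and replace the flows by gradient descent with step size $\eta\le1/\beta$. After $K$ steps,*

$$V_n(K)\le2\eta\sum_{k<K}\big(\Delta_n^\circ(k)+\eta\,\bar\epsilon_n(k)\big).$$

## 4 Calculations for analytically tractable models

We now take $\ell(w,(x,y))=\frac12(w\cdot x-y)^2$, with bounded inputs and $0<\mathbb Ey^2<\infty$. The proofs are in Appendix S.2.

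### 4.1 Linear regression on two points

**Lemma 10.** *In the example of the Introduction, $\Gamma_n(t)$ is given by (1). So is $\bar\Delta_n(t)$ on the dataset with $n/2$ copies of each point. Both are negative at $t=2/5$ for large $n$.*

**Remark 11 (Comparison with the effective Gram matrix).** The main theorem of Yang and Chaudhari (2025) writes $\bar\Delta_n$ as a positive semi-definite quadratic form in the initial residual, which would force $\bar\Delta_n\ge0$. Its proof uses the integrating factor $\exp(-\int\bar c_n)$, and it is valid as long as $\bar c_n$ is integrable. Lemma 10 shows that this is an additional hypothesis. The contraction factor can have a non-integrable singularity where the gap reaches zero.

### 4.2 The lowest test loss compatible with a training curve

We next measure how badly positivity can fail. Let $\mathsf{train}(t)=\mathbb EL(w(t))/R(0)$ and $\mathsf{test}(t)=\mathbb ER(w(t))/R(0)$. Let $P=\frac1n[x_i\cdot x_j]_{ij}$, and let $\vec r=-(y_1,\dots,y_n)/\sqrt n$ be the initial residual. Define a probability measure $\nu$ on $[0,\infty)$ by

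$$\int h\,d\nu=\mathbb E\big[\vec r^{\,\top}h(P)\,\vec r\,\big]\big/\,\mathbb E\|\vec r\|^2.$$

Then $\mathsf{train}(t)=\int e^{-2t\lambda}d\nu(\lambda)$, so knowing $\nu$ is equivalent to knowing the training curve. For $a>0$, put

$$k_a(s)=\frac{\big(2se^{-s}-a(1-e^{-s})\big)^2}{4s(s+a)},\qquad k_a(0)=0.$$

**Theorem 12.** *(i) For every distribution, every $n$ and every $t>0$,*

$$\mathsf{train}(t)-\mathsf{test}(t)\le\inf_{a>0}\int k_a(t\lambda)\,d\nu(\lambda).\tag{6}$$

*(ii) Let $\nu$ be any finitely supported probability measure on $(0,\infty)$, and let $t>0$. There is a sequence of regression problems, with $n\to\infty$, whose training curves converge to that of $\nu$ and for which the left side of (6) converges to the right side. This limit is positive unless $\nu$ is a point mass.*

*(iii) We always have $\mathsf{test}(t)\ge\mathsf{train}(t)^2$. As $\mathsf{train}(t)\to0$, uniformly over distributions, $n$ and $t$,*

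$$\mathsf{test}(t)\ge(e^2-o(1))\ \mathsf{train}(t)^2\,\log^2\mathsf{train}(t).$$

*The constant $e^2$ cannot be increased, even for noise-free labels.*

Thus any training curve that mixes at least two positive decay rates is compatible with a negative gap that persists as $n\to\infty$. By (iii), the ratio of test loss to training loss can be arbitrarily small.

In the extremal problems, each input has one shared feature and one feature of its own. Early in training, the individual features absorb part of the labels. The shared weight then becomes nearly exact, and the stored corrections turn into errors that only the training samples see.

## 5 Related Work and Discussion

**Stability bounds and their tightness.** Bounds through stability go back to Bousquet and Elisseeff (2002) and, for gradient methods, Hardt et al. (2016). Lei and Ying (2020) and Nikolakakis et al. (2023) replace Lipschitz constants by losses or gradient norms along the path, and Richards and Rabbat (2021) treat weakly convex losses. Inequality (4) is a sharpened bound of this family, and the calculation behind Lemma 1 starts from theirs. Zhang et al. (2025) prove worst-case lower bounds of matching order in several regimes. Amir et al. (2022) bound the distance to the population trajectory in terms of a Lipschitz constant. What is new here is the exact set of possible curves, together with the control of the weights by the gap itself.

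**Dissipativity and contraction.** The language of stored energy and supplied power is due to Willems (1972), and Hu and Lessard (2017) apply it to optimization. Kozachkov et al. (2023) derive generalization bounds from contraction. Fabiani (2026) treats the replacement of a sample as a disturbance that the algorithm dissipates. These works give sufficient conditions for convergence or generalization. In our setting the supplied power is the gap, and Theorem 4 shows that the resulting inequality is complete.

**The sign of the gap.** The expected gap is non-negative for empirical risk minimizers and for Gibbs posteriors (Seung et al., 1992; Aminian et al., 2021). Gomez-Uribe (2022) raises the question of its sign more generally. Koren et al. (2022) show that one-pass SGD can have a large negative gap on convex problems, and Ranade and Sahai (2026) study good prediction with poor training fit in a stylized linear model. Our examples use full-batch gradient flow, along which the training loss decreases monotonically.

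**Prescribed curves.** Theorems 4 and 7 are in the spirit of Greenbaum et al. (1996), who prescribe the convergence curve of GMRES, and of Chen et al. (2021), who design the shape of the risk as a function of the dimension. Nearly orthogonal individual features are a standard device in the study of interpolation (Zhou et al., 2020).

**Limitations.** Our characterizations concern closures, and they range over all losses with given curvature. A particular architecture may obey further laws. We have not determined the optimal form of the term $2\beta A/n$ in Theorem 7(ii). Our clocks also use a large drop in the training loss. Describing the gap jointly with the training curve remains open beyond Theorem 12.

## Appendix S.1 Proofs and Calculations in Section 3

### S.1.1 Proof of Lemma 1

Since $(n-1)(L-L^{-i})=\ell_i-L$, we have

$$\frac{d\,\delta w_i}{dt}=-\big[\nabla L^{-i}(w^{-i})-\nabla L^{-i}(w)\big]+\frac{g_i-\bar g}{n-1}.\tag{7}$$

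Put $p_n=\frac1n\sum_i(g_i-\bar g)\cdot\delta w_i$. The inner product of the bracket with $\delta w_i$ is at least $-\rho\|\delta w_i\|^2$. Multiplying (7) by $\frac{n-1}n\delta w_i$ and summing over $i$ gives the first inequality. The second is Cauchy–Schwarz. The third follows from the definition of $\mathcal F(\rho,\beta)$ and the identity

$$\Delta_n^\circ-p_n=\frac1n\sum_i\big[\ell_i(w^{-i})-\ell_i(w)-g_i\cdot\delta w_i\big].\qquad\blacksquare$$

### S.1.2 A smoothing lemma

**Lemma 13.** *Let $V\ge0$ be $C^1$ on $[0,T]$ with $V(0)=0$. Let $\epsilon\ge0$ be continuous, and suppose that $p=\frac12\dot V-\rho V$ satisfies $p^2\le\epsilon V$. Then there is a sequence of smooth curves $u:\mathbb R\to\mathbb R^3$, with $u(0)=0$ and first coordinate $u_1\ge0$ on $[0,T]$, such that $f=\dot u-\rho u$ satisfies*

$$u\to(\sqrt V,0,0),\qquad f\cdot u\to p,\qquad\|f\|^2\to\epsilon$$

*uniformly on $[0,T]$.*

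*Proof.* Multiplying $V,p,\epsilon$ by $e^{-2\rho t}$ and $u,f$ by $e^{-\rho t}$ reduces the claim to $\rho=0$. For $\eta>0$, the function $x=\sqrt{V+\eta^2}-\eta$ is $C^1$, non-negative and zero at $0$. Its derivative is $\dot x=p/\sqrt{V+\eta^2}$, so

$$\dot x^2\le\epsilon,\qquad|x-\sqrt V|\le\eta,\qquad x\dot x=p-\eta\dot x.$$

Let $u_1$ be a Bernstein polynomial of $x$ on $[0,T]$. It is non-negative, vanishes at $0$, and approximates $x$ in $C^1$. Let $\sigma$ be a polynomial uniformly close to $\sqrt{\epsilon-\dot x^2}$, and put

$$(u_2,u_3)(t)=\int_0^t\sigma(s)\,(\cos\omega s,\sin\omega s)\,ds.$$

Then $\dot u_2^2+\dot u_3^2=\sigma^2$, and integration by parts gives $(u_2,u_3)=O(1/\omega)$. Choose $\eta$ small, then the polynomials, and then $\omega$ large. $\blacksquare$

### S.1.3 Proof of Theorem 4

**Necessity.** We use the comparison theorem for scalar equations (Hartman, 1964, Chapter III). If $F(t,V)$ is continuous with at most linear growth in $V$, then $\dot V=F(t,V)$, $V(0)=0$, has a maximal solution on $[0,T]$. This solution dominates every $C^1$ function $U$ with $\dot U\le F(t,U)$ and $U(0)=0$.

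Extend (2) to negative $V$ by using $V_+$ under the square root. By Lemma 1, $V_n$ is a subsolution of (2) for the pair $(\bar\epsilon_n,\Delta_n^\circ)$, and it satisfies (3). The maximal solution is at least $V_n$, so it is non-negative and also satisfies (3). Hence the pair is admissible.

The admissible set is closed. Along a uniformly convergent sequence of admissible pairs, the functions $V$ are uniformly bounded by Grönwall's inequality, and so they are uniformly Lipschitz. A subsequence converges uniformly, and its limit satisfies (3) and the integral form of (2).

**Sufficiency, step 1: smooth targets.** Let $(\epsilon,\Delta)$ be admissible, and let $p=\frac12\dot V-\rho V$ be the minimum in (2). By (3), we have $|p|\le\sqrt{\epsilon V}$ and

$$\Delta-p=\max\big\{\Delta-\sqrt{\epsilon V},\,-\tfrac{\kappa_-}2V\big\}\in\big[-\tfrac{\kappa_-}2V,\ \tfrac{\kappa_+}2V\big].$$

We can therefore write $\Delta-p=\frac{\kappa_++\kappa_-}2h^2-\frac{\kappa_-}2V$, where $h$ is continuous and $0\le h\le\sqrt V$. Take $u$ and $f$ from Lemma 13. Take a polynomial $\theta$ that is non-negative on $[0,T]$ and close to $\sqrt V-h$. Then

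$$\epsilon^*=\|f\|^2,\qquad\Delta^*=f\cdot u+\tfrac{\kappa_++\kappa_-}2(u_1-\theta)_+^2-\tfrac{\kappa_-}2\|u\|^2$$

are as close to $\epsilon$ and $\Delta$ as we wish. It suffices to approximate $(\epsilon^*,\Delta^*)$.

**Step 2: time-dependent losses.** Let $s_1,\dots,s_n\in\mathbb R^{n-1}$ be unit vectors with $s_i\cdot s_j=-1/(n-1)$ for $i\ne j$. They sum to zero. Put $c=\sqrt{n-1}$. For $v\in\mathbb R^{3\times(n-1)}$, with the Frobenius norm, define

$$\phi_i(t,v)=c\,f(t)\cdot vs_i+\frac{\beta+\rho}2\Big((vs_i)_1-\frac{\theta(t)}c\Big)_+^2-\frac\rho2\|v\|^2.$$

The gradients at $v=0$ are $c\,fs_i^\top$, and they sum to zero. The gradient flow of the full average is therefore $v\equiv0$, and its perturbation factor is $\|f\|^2=\epsilon^*$.

The flow without sample $i$ is $v^{-i}=us_i^\top/c$. To check this, note that $(v^{-i}s_j)_1\le0$ for $j\ne i$, so the middle term of $\phi_j$ and its gradient vanish. Hence

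$$-\frac1{n-1}\sum_{j\ne i}\nabla_v\phi_j(t,v^{-i})=\frac{(f+\rho u)s_i^\top}c=\dot v^{-i}.$$

Substitution gives $\phi_i(t,v^{-i})-\phi_i(t,0)=\Delta^*$.

**Step 3: a clock.** We now remove the dependence on time while keeping the curvature bounds. Let $\tau_0$ solve $\dot\tau_0=1+\rho\tau_0$ with $\tau_0(0)=0$. Since $\dot\tau_0=e^{\rho t}$, it has a smooth inverse $t(\tau)$ near $I=[0,\tau_0(T)]$. Choose smooth, compactly supported functions $F_i$ and $\Theta$ of $(\tau,v)$ such that, on a neighborhood of $I\times\{0\}$,

$$F_i(\tau,v)=c\,f(t(\tau))\cdot vs_i,\qquad\Theta(\tau,v)=\theta(t(\tau))/c.$$

For large $M$, put $\rho_M=\rho-M^{-1/2}$ and $B_M=\beta+\rho-2M^{-1/2}$. On weights $w=(\alpha,v)\in\mathbb R^{3n-2}$, define

$$\ell_i(w)=-M\alpha+MF_i(w/M)+\frac{B_M}2\,m_i(w)_+^2-\frac{\rho_M}2\|w\|^2,\qquad m_i(w)=(vs_i)_1-\Theta(w/M).$$

The Hessian of the second term is $O(1/M)$ everywhere. The third term has a locally Lipschitz gradient, and its Hessian is almost everywhere

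$$B_M\mathbf 1_{\{m_i>0\}}\big(\nabla m_i\nabla m_i^\top+m_i\nabla^2m_i\big).$$

Here $\|\nabla m_i\|=1+O(1/M)$. Also $m_i\nabla^2m_i=O(1/M)$, because $\nabla^2m_i$ is $O(M^{-2})$ and is supported where $\|w\|=O(M)$. The eigenvalues of $\nabla^2\ell_i$ therefore lie almost everywhere in

$$\big[-\rho+M^{-1/2}-O(M^{-1}),\ \ \beta-M^{-1/2}+O(M^{-1})\big].$$

Thus $\ell_i\in\mathcal F(\rho,\beta)$ for large $M$.

**Step 4: the limit $M\to\infty$.** Put $\tau=\alpha/M$. For $\tau$ near $I$, $v$ in a fixed bounded set, and $M$ large,

$$\ell_i=-M\alpha-\tfrac{\rho_M}2\alpha^2+\phi_i^M(t(\tau),v),\tag{8}$$

where $\phi_i^M$ is $\phi_i$ with $B_M$ and $\rho_M$ in place of $\beta+\rho$ and $\rho$. Each of the $n+1$ gradient flows then reads

$$\dot\tau=1+\rho_M\tau-M^{-2}\operatorname{avg}_j\partial_\tau\phi_j^M,\qquad\dot v=-\operatorname{avg}_j\nabla_v\phi_j^M,$$

with the average taken over its own training set. On this region the vector fields converge uniformly to Lipschitz fields, whose solutions are $(\tau_0,0)$ and $(\tau_0,v^{-i})$ by Step 2. By Grönwall's inequality, the trajectories stay in the region and converge uniformly to these solutions.

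The clocks of all the flows solve the same linear equation up to $O(M^{-2})$. Hence the $\alpha$-component of $\delta w_i$ is $O(1/M)$. By (8), so is the $\alpha$-component of $g_i-\bar g$, and therefore $\bar\epsilon_n\to\epsilon^*$.

Because of the centering, the first two terms of (8) contribute only their Taylor remainder to $\Delta_n^\circ$, which is $O(M^{-2})$. The average gradient of the last term along the full trajectory tends to zero. Hence $\Delta_n^\circ\to\Delta^*$, which proves the first assertion of the theorem.

**Step 5: the uncentered difference.** Let $\zeta=M^2(\tau^{-i}-\tau)$, where $\tau^{-i}$ and $\tau$ are the clocks of the leave-one-out and full flows. In the limit, $\partial_\tau\phi_j$ vanishes on the full trajectory. On $v^{-i}$ it equals $-e^{-\rho t}\dot f\cdot u/(n-1)$ for $j\ne i$. So $\zeta$ converges to the solution of

$$\dot\zeta=\rho\zeta+\frac{e^{-\rho t}\,\dot f\cdot u}{n-1},\qquad\zeta(0)=0.$$

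The $\alpha$-component of $\bar g$ is $-M(e^{\rho t}+o(1))$, and its $v$-component tends to zero. It follows that

$$(n-1)(\bar\Delta_n-\Delta_n^\circ)\to-\int_0^te^{2\rho(t-s)}\dot f\cdot u\,ds=-f\cdot u+\int_0^te^{2\rho(t-s)}\big(\|f\|^2-\rho f\cdot u\big)\,ds,$$

where the last step is integration by parts. In Step 1, $f\cdot u\to p$ and $\|f\|^2\to\epsilon$. By (9) below, $|p|\le\sqrt\epsilon\,J$. The right side is therefore bounded in the limit in terms of $\rho$, $T$ and $\|\epsilon\|_\infty$. $\blacksquare$

### S.1.4 Proof of Corollary 5

For $\eta>0$, equation (2) gives $\frac d{dt}\sqrt{V+\eta^2}\le\rho\sqrt{V+\eta^2}+\sqrt\epsilon$. Integrating and letting $\eta\to0$, we get

$$\sqrt V\le J.\tag{9}$$

Now (3) gives (4). If $\Delta$ equals the right side of (4), then $V=J^2$ satisfies (2) and (3). $\blacksquare$

### S.1.5 Proof of Theorem 7

**Parts (i) and (ii).** Let $\mathbb E_i$ denote integration over $z_i$ alone. Put $D_i=w-\mathbb E_iw$, $\tilde w=\mathbb E_1w$, and

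$$V=n\,\mathbb E\|D_1\|^2=\tfrac n2\,\mathbb E\|w-w'\|^2.$$

The inequality $\mathbb E\|w-\mathbb Ew\|^2\le V$ is that of Efron and Stein (1981). Note that $D_1$ is orthogonal in $L^2$ to every vector that does not depend on $z_1$. Define

$$p=-\tfrac n{n-1}\,\mathbb E\big[(g_1-\bar g)\cdot D_1\big],\qquad b=\mathbb E\big[\nabla L^{-1}(w)\cdot D_1\big].$$

By orthogonality, $b=\mathbb E[(\nabla L^{-1}(w)-\nabla L^{-1}(\tilde w))\cdot(w-\tilde w)]$, so $0\le b\le\beta V/n$. We also have

$$\bar g=\nabla L^{-1}(w)+\tfrac1{n-1}(g_1-\bar g),\qquad g_1=\nabla L^{-1}(w)+\tfrac n{n-1}(g_1-\bar g).$$

These identities give

$$\tfrac12\dot V=-n\,\mathbb E[\bar g\cdot D_1]=p-nb,\qquad-\mathbb E[g_1\cdot D_1]=p-b.$$

Since $\tilde w$ is independent of $z_1$, we have $\mathbb E\ell_1(\tilde w)=\mathbb ER(\tilde w)$. Hence

$$\Gamma_n=\mathbb E\big[R(w)-R(\tilde w)\big]+\mathbb E\big[\ell_1(\tilde w)-\ell_1(w)\big].$$

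Expand the first difference at $\tilde w$, where the linear term has mean zero, and the second at $w$. Each remainder has mean in $[0,\beta V/(2n)]$. Therefore

$$\Gamma_n=p-b+q,\qquad0\le q\le\beta V/n.$$

In particular $\frac12\dot V\le\Gamma_n$, which proves (i), and $|\Gamma_n-p|\le\beta V/n$.

It remains to bound $p$. Let $\bar D=\frac1n\sum_iD_i$. By symmetry, and because $\sum_i(g_i-\bar g)=0$,

$$p=-\frac1{n-1}\,\mathbb E\sum_i(g_i-\bar g)\cdot(D_i-\bar D).$$

The operators $1-\mathbb E_i$ are commuting orthogonal projections, so $\mathbb E[D_i\cdot D_j]\ge0$. Consequently

$$\mathbb E\sum_i\|D_i-\bar D\|^2=V-\tfrac1n\,\mathbb E\Big\|\sum_iD_i\Big\|^2\le\tfrac{n-1}nV.$$

Cauchy–Schwarz gives $p^2\le V\,\mathbb E\bar\epsilon_n$. Together with $V\le2A$, this proves (ii).

**Part (iii).** Apply Lemma 13 with $\rho=0$, $V=2\int_0^t\Delta$ and $p=\Delta$. It then suffices to approximate $(\|f\|^2,f\cdot u)$, where $u=\int_0^tf$.

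The exponentials $e^{-\lambda t}$ with $0<\lambda<\beta/2$ span a dense subspace of $C[0,T]$. Indeed, a measure that annihilates them has an entire Laplace transform that vanishes on an interval, so it is zero. We may therefore assume that $\sqrt n\,f(t)=Ge^{-t\Lambda}\mathbf 1$, where $G\in\mathbb R^{3\times m}$ and $\Lambda$ is diagonal with entries in $(0,\beta/2)$.

Let $z$ be uniform on $\{\pm1\}$. For $w=(\alpha,v)\in\mathbb R^m\times\mathbb R^3$, define

$$\ell(w,z)=\tfrac12\Big\|\Lambda^{1/2}(\alpha-M\mathbf 1)+\frac zM\Lambda^{-1/2}G^\top v\Big\|^2.$$

This loss is convex, and it is $\beta$-smooth for large $M$. With $\xi=\mathbf 1-\alpha/M$,

$$\ell=\tfrac{M^2}2\,\xi^\top\Lambda\xi-z\,v\cdot G\xi+\tfrac1{2M^2}\|\Lambda^{-1/2}G^\top v\|^2.$$

If $\bar z$ is the sample mean, the flow is

$$\dot\xi=-\Lambda\xi+M^{-2}\bar z\,G^\top v,\qquad\dot v=\bar z\,G\xi-M^{-2}G\Lambda^{-1}G^\top v.$$

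As $M\to\infty$, we get $G\xi\to\sqrt n\,f$ and $v\to\sqrt n\,\bar z\,u$, uniformly over time and datasets. Only the middle term of the loss depends on $z$, so

$$R(w)-L(w)=\bar z\,v\cdot G\xi\to n\bar z^2\,f\cdot u,\qquad\bar\epsilon_n\to\frac{\|f\|^2}{n-1}\sum_i(z_i-\bar z)^2.$$

The expectations of these limits are $f\cdot u$ and $\|f\|^2$.

**Part (iv).** One inclusion follows from (i) and $\Gamma_n(0)=0$. For the other, let $\Delta$ belong to the stated set, and put $\Delta_\eta(t)=\Delta((t-\eta)_+)+\eta t$. Then $\Delta_\eta\to\Delta$ uniformly as $\eta\to0$. Moreover $\int_0^t\Delta_\eta\ge\eta t^2/2$ and $|\Delta_\eta(t)|\le C_\eta t$. So $\Delta_\eta$ satisfies (5) with a large constant $\epsilon$, and (iii) applies. $\blacksquare$

### S.1.6 Proof of Lemma 9

Let $G_i$ be the bracket in (7), and let $e_i=(g_i-\bar g)/(n-1)$. One step sends $\delta w_i$ to $\delta w_i-\eta G_i+\eta e_i$. Convexity and smoothness give $\|G_i\|^2\le\beta\,G_i\cdot\delta w_i$. Using $\|G_i-e_i\|^2\le2\|G_i\|^2+2\|e_i\|^2$ and $\eta\beta\le1$, we get

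$$\|\delta w_i-\eta G_i+\eta e_i\|^2\le\|\delta w_i\|^2+2\eta\,e_i\cdot\delta w_i+2\eta^2\|e_i\|^2.$$

Multiply by $\frac{n-1}n$, sum over the samples and the steps, and use $p_n\le\Delta_n^\circ$. $\blacksquare$

## Appendix S.2 Proofs and Calculations in Section 4

### S.2.1 Proof of Lemma 10

Write the two losses as $R\pm h$, where $R'(w)=(5w-3)/2$ and $h'(w)=(1-3w)/2$. A dataset has training loss $R+mh$, where $m\in[-1,1]$ is the difference of the two empirical frequencies. Its trajectory is smooth in $m$, so $w_m=w_0-m\xi+O(m^2)$. Here $w_0=\frac35(1-e^{-s})$, and $\dot\xi=-\frac52\xi+g$ with $g=h'(w_0)$ and $\xi(0)=0$. Solving gives

$$g=\frac{9e^{-s}-4}{10},\qquad\xi=\frac{(9s+4)e^{-s}-4}{25}.$$

The gap is $-mh(w_m)=-mh(w_0)+m^2g\xi+O(|m|^3)$. Its expectation is $g\xi/n+O(n^{-3/2})$, which is (1).

On the balanced dataset, deleting a sample with loss $R\pm h$ gives $m=\mp1/(n-1)$. Hence $\bar\Delta_n=g\xi/(n-1)+O(n^{-2})$. At $s=1$ we have $g<0<\xi$, because $9<4e<13$. $\blacksquare$

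### S.2.2 Regression with individual features

**Lemma 14.** *Let $X\in\mathbb R^{m\times m}$, let $y\in\mathbb R^m$, and let $\mathbf d\in\mathbb R^m$ be a unit vector. Let $\omega(t)$ be the gradient flow of $Q(\omega)=\frac12\|X\omega-y\|^2$ from the origin. There are regression problems with $R(0)=Q(0)$ such that, for every $t$, as $n\to\infty$,*

$$\mathbb EL(w(t))\to Q(\omega(t)),\qquad\mathbb ER(w(t))\to Q(\mathbf d\mathbf d^\top\omega(t)).$$

*If $y$ is a multiple of $X\mathbf d$, the labels are a linear function of the inputs.*

*Proof.* Let $c=X\mathbf d$. The matrix $XX^\top-cc^\top$ is positive semi-definite. Multiplying $X$ and $y$ on the left by an orthogonal matrix does not change $Q$, so we may assume that $XX^\top=cc^\top+\operatorname{diag}(\gamma)$ with $\gamma\ge0$.

Draw a type $j$ uniformly from $\{1,\dots,m\}$, and an independent index $k$ uniformly from $\{1,\dots,n^3\}$. The input is $(\sqrt m\,c_j,\ \sqrt{n\gamma_j}\,e_k)\in\mathbb R^{1+n^3}$, and the label is $\sqrt m\,y_j$. The last assertion of the lemma is now clear.

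With probability at least $1-1/n$, the $n$ indices are distinct. On this event, all samples of type $j$ have the same residual $\sqrt m\,r_j$. Let $\Pi$ be $m$ times the diagonal matrix of empirical type frequencies, and let $w_0$ be the first weight. Then

$$\dot r=-\big(cc^\top\Pi+\operatorname{diag}(\gamma)\big)r,\qquad r(0)=-y,\qquad\dot w_0=-c^\top\Pi r.$$

Since $\Pi\to I$ in probability, we have $r\to X\omega-y$ and $w_0\to\mathbf d\cdot\omega$. The training loss $\frac12r^\top\Pi r$ therefore tends to $Q(\omega)$.

On every dataset, $\|w(t)\|^2\le t\int_0^t\|\dot w\|^2\le tL(0)$, which is bounded independently of $n$. The individual features thus contribute $O(n^{-2})$ in mean square to the prediction at a fresh input. The test loss tends to $\frac12\|c\,(\mathbf d\cdot\omega)-y\|^2=Q(\mathbf d\mathbf d^\top\omega)$. Both losses are uniformly bounded, so their expectations converge too. $\blacksquare$

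### S.2.3 Proof of Theorem 12

For $s,a>0$, write $E=e^{-s}$ and define

$$\varphi_a(s)=\min_\sigma\Big\{(1-\sigma)^2+\frac as\,\sigma(\sigma-1+E)\Big\}=\frac{aE}{s+a}-\frac{a^2(1-E)^2}{4s(s+a)},\tag{10}$$

with $\varphi_a(0)=1$ by continuity. Direct calculation gives $\varphi_a(s)=e^{-2s}-k_a(s)$. The minimizer is

$$\sigma_a=\frac{s+a(1-E)/2}{s+a}>0,\qquad\text{and}\qquad\sigma_a-(1-E)=\frac{sE-a(1-E)/2}{s+a}.\tag{11}$$

**Part (i).** Let $\bar w=\mathbb Ew(t)$. Jensen's inequality gives $\mathbb ER(w)\ge R(\bar w)=\mathbb EL(\bar w)$. Also $\mathbb E[\bar w\cdot(\bar w-w)]=0$. Therefore

$$\mathbb ER(w)\ge\mathbb E\min_v\Big\{L(v)+\frac a{2t}\,v\cdot(v-w)\Big\}.$$

The minimization decouples in a singular basis of the design. Consider an eigenvalue $\lambda>0$ of $P$, let $s=t\lambda$, and let $b$ be the corresponding coefficient of $-\vec r$. The coordinate of $w$ is $b(1-E)/\sqrt\lambda$. Writing the coordinate of $v$ as $b\sigma/\sqrt\lambda$ shows that this direction contributes $\frac12b^2\varphi_a(s)$.

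The kernel of $P$ contributes in the same way with $\varphi_a(0)=1$. Directions orthogonal to all the inputs contribute zero. The minimum is thus $\frac12\vec r^{\,\top}\varphi_a(tP)\,\vec r$, and

$$\mathsf{test}(t)\ge\int\varphi_a(t\lambda)\,d\nu(\lambda)\qquad\text{for every }a>0.\tag{12}$$

This is (6).

**Part (ii).** Let $\nu$ have masses $\nu_j$ at the points $\lambda_j$. In Lemma 14, take $X=\operatorname{diag}(\sqrt{\lambda_j})$ and $y_j=\sqrt{\nu_j}$. This gives the required training curve.

Let $\omega=\omega(t)$, and let $v_a$ minimize $Q(v)+\frac a{2t}v\cdot(v-\omega)$. As in part (i), the minimum is $\frac12\int\varphi_a(t\lambda)\,d\nu$. By (11), $v_a\ne0$, and $v_a\cdot(v_a-\omega)$ is positive for small $a$. It is negative for $a=2$, because $sE<1-E$. It therefore vanishes at some $a_*\in(0,2)$.

Choose $\mathbf d=v_{a_*}/\|v_{a_*}\|$, so that $\mathbf d\mathbf d^\top\omega=v_{a_*}$. By Lemma 14,

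$$\mathsf{test}(t)\to2Q(v_{a_*})=\int\varphi_{a_*}(t\lambda)\,d\nu.$$

Using $v_{a_*}$ as a competitor for any other $a$ shows that $2Q(v_{a_*})\ge\int\varphi_a(t\lambda)\,d\nu$. So $a_*$ attains the infimum in (6), and equality holds in the limit.

Finally, for $s>0$ we have $k_{a_*}(s)=0$ only if $2s/(e^s-1)=a_*$. This equation has at most one solution, so the limit is positive unless $\nu$ is a point mass.

**Part (iii).** Write $x=\mathsf{train}(t)$. Put $\mu=(1-E)/s$, which lies in $[E,1]$. Since $\sigma(\sigma-1+E)\ge(1-E)(\sigma-1+E)$, the variational formula (10) gives

$$\varphi_a(s)\ge a\mu E-\frac{a^2\mu^2}4\ge ae^{-2s}-\frac{a^2}4.$$

Taking $a=2x$ in (12) yields $\mathsf{test}(t)\ge x^2$.

For the asymptotic bound, fix $\eta\in(0,1)$. For $a<1$, put $s_0=(1-\eta)\log(1/a)$. The first fraction in (10) is at least $ae^{1-a}e^{-2s}$, because $s+a\le e^{s+a-1}$. For $s\le s_0$, the second fraction is at most $a^\eta$ times the first, because $(1-E)^2\le s$. For $s\ge s_0$, it is at most $a^2/(4s_0^2)$. Hence, for all $s\ge0$,

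$$\varphi_a(s)\ge ae^{1-a}(1-a^\eta)\,e^{-2s}-\frac{a^2}{4s_0^2}.$$

Insert this into (12) with $a=2e\,x\log^2x$. As $x\to0$, we have $\log(1/a)\sim\log(1/x)$, so

$$\mathsf{test}(t)\ge e^2x^2\log^2x\,\big(2-(1-\eta)^{-2}-o(1)\big).$$

Letting $\eta\to0$ proves the lower bound.

For sharpness, take $t=1$. Let $\nu$ have mass $\delta$ at $1$ and mass $1-\delta$ at $\Lambda=\log(1/\delta)$. Use $X$ and $y$ from part (ii), and choose $\mathbf d$ parallel to $X^{-1}y$, so that the labels are noise-free. As $n\to\infty$, Lemma 14 gives

$$\mathsf{train}(1)\to\frac\delta{e^2}+(1-\delta)\delta^2,\qquad\mathsf{test}(1)\to\left(\frac{\delta/e+(1-\delta)\delta/\Lambda}{\delta+(1-\delta)/\Lambda}\right)^2.$$

As $\delta\to0$, these are asymptotic to $\delta/e^2$ and $\delta^2\Lambda^2/e^2$. The ratio $\mathsf{test}/(\mathsf{train}^2\log^2\mathsf{train})$ therefore tends to $e^2$. $\blacksquare$
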